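# Sharp Stability Constants and Spurious Solutions of the Streamline Diffusion Method for Optimal Control with Independent State and Co-state Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The streamline diffusion scheme of Yan and Zhou for constrained optimal control gives the control its own mesh, but keeps the state and the co-state on a common one. We determine how far this restriction can be lifted. Let $\alpha$ be the control cost and $a$ the reaction coefficient, and let the control operator and the gradient of the state functional have Lipschitz constant one. On three independent fine meshes the scheme is uniquely solvable if $\alpha a^2>1/4$, and for smooth solutions the usual error estimate holds uniformly in the small diffusion $\varepsilon$. For the tracking functional, $\alpha a^2>1/8$ suffices. Neither number can be replaced by a smaller constant. On the unit square with unit horizontal flow we construct spurious solutions, whose errors do not tend to zero, whenever $\alpha(a^2+\pi^2)\le1/4$, respectively $1/8$. The data can be constant: such solutions then occur for suitable $\varepsilon\simeq h^2$ under the constraint $u\ge0$, and for all $\varepsilon\le ch^2$ under a box constraint. An explicit example shows instability on three translates of a uniform mesh.

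**Key words:** Constrained optimal control, streamline diffusion method, multiple meshes, spurious solution, secant condition, holonomy.

## 1. Introduction

In the optimal control of convection dominated diffusion equations, the three unknowns need resolution in different places. The control has a free boundary, the state has outflow layers, and the co-state has inflow layers (see, e.g., [8, 10]). It is therefore natural to ask whether each of them may have its own mesh.

We study this question for the problem
$$\min_{u\in K}\{g(y)+j(u)\}\tag{1.1}$$
subject to
$$-\varepsilon\Delta y+\vec b\cdot\nabla y+ay=f+Bu\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.\tag{1.2}$$
Here $j$ is uniformly convex with modulus $\alpha$, and $g$ is convex with an $L$-Lipschitz gradient.

Yan and Zhou [15] discretize the optimality system by the streamline diffusion method. As in the multi-mesh approach of [9], their control mesh is independent of the mesh shared by the state and the co-state. For every $\alpha>0$ they obtain unique solvability on fine meshes and an error bound $O(h_U+h^{3/2}+h\varepsilon^{1/2})$. The solvability proof rests on the identity [15, (3.12)], which says that the two stabilized bilinear forms are transposes of each other. Collis and Heinkenschloss [6] treat the unconstrained problem and allow the two equations different degrees and stabilization parameters, on one triangulation. Allendes, Otárola and Rankin [1] allow different stabilizations in an a posteriori analysis with control constraints. Symmetric stabilizations [5] make the discrete equations exactly adjoint, again on a common mesh. We know of no earlier stability criterion or counterexample, uniform in $\varepsilon$, for independent state and co-state meshes.

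In this paper we show that the solvability and a priori results of [15] extend to three independent meshes if
$$\alpha>c_g\,L\|B\|^2/a^2,\tag{1.3}$$
where $c_g=1/4$ in general and $c_g=1/8$ for the tracking functional. The main result, Theorem 5.5, is that both constants are best possible. On the unit square, with $\vec b=(1,0)$, $B=I$, $L=1$ and $\varepsilon=O(h^2)$, uniqueness and convergence can fail for every fixed $\alpha\le c_g/(a^2+\pi^2)$. This happens even when the exact solution is $(y,p,u)=(0,0,1)$, the meshes are quasi-uniform, and the state and co-state meshes differ by an arbitrarily small fraction of $h$.

The constants in (1.3) are $\cos^4(\pi/4)$ and $\cos^3(\pi/3)$. They come from the secant condition for cyclic feedback systems [3, 13, 14], and the sufficiency proof is an adaptation of that condition. The difficulty lies in the lower bound. The secant condition ignores the fact that the two discrete operators approximate an operator and its adjoint, so we must show that this fact gives no further stability. We prove that gently bending mesh lines carry grid-scale oscillations by parallel transport, and that the holonomy of this transport is the full rotation group. The idea of producing rotations by loops of subspaces is borrowed from the theory of geometric phases [12, 16].

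The paper is organized as follows. Section 2 defines the scheme. Sections 3 and 4 prove solvability and error estimates under (1.3). Section 5 proves the lower bounds, and Section 6 gives an explicit example. The last section lists what remains open.

## 2. The streamline diffusion scheme on three meshes

Let $\Omega,\Omega_U\subset\mathbb R^2$ be bounded polygons, $U=L^2(\Omega_U)$, $f\in L^2(\Omega)$, and let $B:U\to L^2(\Omega)$ be bounded and linear. The coefficients $\varepsilon>0$, $a>0$ and $\vec b$ are constant. We write $\partial=\vec b\cdot\nabla$, and $(\cdot,\cdot)$, $\|\cdot\|$ for $L^2$ products and norms. The admissible set $K$ is either
$$K_+=\{v\in U:v\ge0\},\quad\text{as in [15], or}\quad K_\square=\{v\in U:0\le v\le2\}.$$
We assume that $g$ is convex, $g'$ is $L$-Lipschitz on $L^2(\Omega)$, $j'$ is Lipschitz on $U$, and
$$(j'(v)-j'(w),v-w)\ge\alpha\|v-w\|^2 .$$
We put $c_g=1/8$ if $g(y)=\frac L2\|y-y_d\|^2$, and $c_g=1/4$ otherwise. The unique solution of (1.1)–(1.2) is characterized by a co-state $p\in H^1_0(\Omega)$ with
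$$-\varepsilon\Delta p-\partial p+ap=g'(y),\qquad(\lambda,v-u)\ge0\quad\forall v\in K,\tag{2.1}$$
where $\lambda=j'(u)+B^*p$.

Let $\mathcal T_s,\mathcal T_a$ be shape-regular triangulations of $\Omega$, and $\mathcal T_U$ one of $\Omega_U$. Let $Y_s^h,Y_a^h\subset H_0^1(\Omega)$ be the piecewise linear spaces on the first two. Let $U^h$ be the piecewise constant space on the third, $Q$ the $L^2$ projection onto it, and $K^h=K\cap U^h$. The largest diameters in $\mathcal T_s\cup\mathcal T_a$ and in $\mathcal T_U$ are $h$ and $h_U$. We always assume $ah\le1$.

On each of $\mathcal T_s,\mathcal T_a$ we take $\delta|_\tau=h_\tau$, as in [15], and set
$$\mathcal R(y,f;w)=\varepsilon(\nabla y,\nabla w)+(\partial y+ay-f,\,w+\delta\partial w),$$
$$\|w\|_{SD}^2=\varepsilon\|\nabla w\|^2+a\|w\|^2+\|\delta^{1/2}\partial w\|^2 .$$
By Young's inequality, $\mathcal R(w,0;w)\ge\frac12\|w\|_{SD}^2$. Hence
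$$\mathcal R(S_h^sf,f;w)=0\quad\forall w\in Y_s^h\tag{2.2}$$
defines $S_h^sf\in Y_s^h$. The operator $S_h^a$ is defined in the same way on $Y_a^h$, with $-\vec b$ in place of $\vec b$. The scheme is to find $u_h\in K^h$ such that
$$y_h=S_h^s(f+Bu_h),\quad p_h=S_h^ag'(y_h),\quad(j'(u_h)+B^*p_h,v_h-u_h)\ge0\quad\forall v_h\in K^h.\tag{2.3}$$
For $\mathcal T_s=\mathcal T_a$ and $K=K_+$ this is the scheme of [15].

## 3. Existence and uniqueness

**Lemma 3.1.** *Let $y=S_h^sf$ or $y=S_h^af$. Then, with $C$ depending only on $a$,*
$$\|ay\|\le\|f\|,\qquad(f-ay,ay)\ge-\tfrac12ah\|f\|^2,\qquad\|y\|_{SD}\le C\|f\|.$$

*Proof.* By symmetry it suffices to treat $S_h^s$. Put $r=f-ay$ and take $w=y$ in (2.2):
$$\varepsilon\|\nabla y\|^2+\|\delta^{1/2}\partial y\|^2=(r,y)+(r,\delta\partial y).\tag{3.1}$$
Thus $(r,y)\ge-\frac h4\|r\|^2$, and
$$\|f\|^2=\|ay\|^2+\|r\|^2+2a(r,y)\ge\|ay\|^2+\tfrac12\|r\|^2 .$$
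This gives the first two bounds. The third then follows from (3.1). ∎

**Theorem 3.2.** *If*
$$m:=\alpha-\big(c_g+\tfrac54ah\big)L\|B\|^2/a^2>0,\tag{3.2}$$
*then (2.3) has exactly one solution, for every $\varepsilon>0$ and every triple of meshes.*

*Proof.* The scheme is the variational inequality on $K^h$ for the Lipschitz map
$$F_h(v)=j'(v)+B^*S_h^ag'(S_h^s(f+Bv)).$$
Given $v_1,v_2\in U$, let $y_i=S_h^s(f+Bv_i)$ and
$$z_0=B(v_1-v_2),\quad z_1=aS_h^sz_0,\quad z_2=\tfrac aL(g'(y_1)-g'(y_2)),\quad z_3=aS_h^az_2 .$$
Put $D_i=(z_{i-1}-z_i,z_i)$. The Baillon–Haddad inequality [4],
$$(g'(y_1)-g'(y_2),y_1-y_2)\ge L^{-1}\|g'(y_1)-g'(y_2)\|^2,$$
says that $D_2\ge0$. With Lemma 3.1 we get $\|z_2\|\le\|z_1\|\le\|z_0\|$ and $D_1,D_3\ge-\frac12ah\|z_0\|^2$. Expanding the squares shows that
$$(z_0,z_3)+\tfrac14\|z_0\|^2=\tfrac12D_1+D_2+2D_3+\|\tfrac12z_0-\tfrac12z_1+z_3\|^2+\|\tfrac12z_1-z_2+z_3\|^2 .$$
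For the tracking functional $z_2=z_1$, and
$$(z_0,z_3)+\tfrac18\|z_0\|^2=\tfrac12D_1+2D_3+\tfrac18\|z_0-2z_1+4z_3\|^2 .$$
In both cases $(z_0,z_3)\ge-(c_g+\frac54ah)\|z_0\|^2$. Therefore
$$(F_h(v_1)-F_h(v_2),v_1-v_2)\ge\alpha\|v_1-v_2\|^2+La^{-2}(z_0,z_3)\ge m\|v_1-v_2\|^2.\tag{3.3}$$
A variational inequality for a strongly monotone Lipschitz map on a nonempty closed convex set has exactly one solution. ∎

**Remark 3.3.** Suppose $\mathcal T_s=\mathcal T_a$. Testing the equations for $y=S_h^sf$ and $p=S_h^az$ with each other's solutions gives
$$(z,y)-(f,p)=(f-ay,\delta\partial p)+(z-ap,\delta\partial y).$$
Hence $\|S_h^a-(S_h^s)^*\|\le Ch^{1/2}$, and every $\alpha>0$ is admissible on fine meshes, uniformly in $\varepsilon$. This is the mechanism behind [15, Theorem 3.1].

## 4. A priori error estimates

**Theorem 4.1.** *Assume (3.2), and let $\varepsilon\le h_\tau$ on $\mathcal T_s\cup\mathcal T_a$. If $y,p\in H^2(\Omega)$ and $u,\lambda\in H^1(\Omega_U)$, then*
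$$\|u-u_h\|+\|y-y_h\|_{SD}+\|p-p_h\|_{SD}\le C(h_U+h^{3/2}).\tag{4.1}$$
*The constant depends on these four norms and on a lower bound for $m$. It does not otherwise depend on $\varepsilon$, and it does not depend on how the meshes are related.*

*Proof.* Let $\tilde y=S_h^s(f+Bu)$ and $\tilde p=S_h^ag'(y)$. The standard estimate for a single equation [11] reads
$$\|y-\tilde y\|_{SD}+\|p-\tilde p\|_{SD}\le Ch^{3/2}(\|y\|_{H^2}+\|p\|_{H^2}).$$
Together with Lemma 3.1 and $\|u-Qu\|\le Ch_U$, it gives $\|F_h(Qu)-\lambda\|\le C(h_U+h^{3/2})$. We now use Falk's argument [7]. Since $Qu\in K^h$, (3.3), (2.3) and (2.1) imply
$$m\|Qu-u_h\|^2\le(F_h(Qu),Qu-u_h)\le(F_h(Qu)-\lambda,Qu-u_h)+(\lambda-Q\lambda,Qu-u).$$
The last term is at most $Ch_U^2$, which proves the bound for $u-u_h$. Finally, Lemma 3.1 gives $\|\tilde y-y_h\|_{SD}\le C\|u-u_h\|$ and $\|\tilde p-p_h\|_{SD}\le C\|y-y_h\|$. ∎

## 5. Lower bounds for the control cost

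From now on $\Omega=\Omega_U=(0,1)^2$, $\vec b=(1,0)$, $B=I$, $x=x_1$, and
$$g(y)=\frac12\int_\omega y^2,\qquad j(u)=\frac\alpha2\|u-u_0\|^2.\tag{5.1}$$
The set $\omega$ is $\Omega$ or a finite union of vertical stripes, and $G=G(x)$ is its indicator function. Thus $L=\|B\|=1$.

We begin with the finite element spaces in the crosswind variable $t\in(0,1)$, where the $L^2$ product is written $\langle\cdot,\cdot\rangle$. Fix $n\ge2$ and $0<\rho\le1/4$, and let
$$\mathcal O=\Big\{\mathbf t\in\mathbb R^n:\ \Big|t_i-\frac i{n+1}\Big|<\frac\rho{n+1},\ 1\le i\le n\Big\}.$$
Let $V(\mathbf t)\subset H_0^1(0,1)$ be the piecewise linear space with interior nodes $t_i$ and hat functions $\varphi_i$. Let $V_0=V(\mathbf t^0)$, where $\mathbf t^0$ is the uniform grid. All these spaces carry the $L^2$ product.

If the nodal values of $v\in V(\mathbf t)$ are frozen, its derivative in $L^2$ with respect to $t_i$ is
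$$d_iv=-\varphi_i\,v_t.\tag{5.2}$$
Define the matrices $M=(\langle\varphi_l,\varphi_q\rangle)_{l,q}$ and $C_i=(\langle\varphi_l,d_i\varphi_q\rangle)_{l,q}$. Scaling each cell shows that $C_i$ does not depend on $\mathbf t$. Moreover $\partial M/\partial t_i=C_i+C_i^T$. Hence $\partial/\partial t_i+M^{-1}C_i$ is a smooth metric connection on the bundle of the spaces $V(\mathbf t)$.

Parallel transport along a Lipschitz path $\mathbf t:[0,1]\to\mathcal O$, started from any isometry, gives a Lipschitz family of isometries $T(x)$ from $V_0$ onto $V(\mathbf t(x))$. As maps into $L^2(0,1)$ they satisfy
$$T^*T=I,\qquad T^*T'=0.\tag{5.3}$$
We call $T$ a *frame* along the path.

**Lemma 5.1.** *Every rotation $R\in SO(V_0)$ is the parallel transport around a piecewise smooth loop in $\mathcal O$ based at $\mathbf t^0$.*

*Proof.* The transports around such loops form a connected Lie subgroup of $SO(V_0)$ whose Lie algebra contains the curvature operators at $\mathbf t^0$ (Ambrose–Singer [2]). It suffices to show that these operators span all skew-symmetric maps. They are
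$$F_{il}=M^{-1}(C_l^TM^{-1}C_i-C_i^TM^{-1}C_l).$$
Let $\Pi$ be the orthogonal projection onto $V_0$, and $\Pi^\perp=I-\Pi$. By (5.2), $\langle d_iv,d_lw\rangle=\langle d_lv,d_iw\rangle$. Therefore
$$\langle F_{il}v,w\rangle=\langle\Pi d_iv,d_lw\rangle-\langle\Pi d_lv,d_iw\rangle=\langle\Pi^\perp d_lv,d_iw\rangle-\langle\Pi^\perp d_iv,d_lw\rangle .$$

Let $X$ be the space of possibly discontinuous piecewise linear functions vanishing at $0$ and $1$. Let $J:X\to\mathbb R^n$ list the jumps. Then $J$ is onto and $\ker J=V_0$, so $\Pi^\perp=J^*\Gamma J$ on $X$, with $\Gamma=(JJ^*)^{-1}$. The function $d_iv\in X$ jumps only at $t_i$, by $-\ell_i(v)$, where $\ell_i(v)$ is the jump of $v_t$ there. Hence
$$\langle F_{il}v,w\rangle=\Gamma_{il}\big(\ell_l(v)\ell_i(w)-\ell_i(v)\ell_l(w)\big).$$

The $\ell_i$ form a basis of the dual of $V_0$, so it remains to see that $\Gamma_{il}\ne0$. The matrix $JJ^*$ is positive definite and tridiagonal. Its entries next to the diagonal equal $2(n+1)$, because on an interior cell the representers of the two endpoint values have product $-2(n+1)$. Each cofactor of such a matrix is, up to sign, a product of these entries and of principal minors. So no entry of $\Gamma$ vanishes. ∎

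Next we build meshes from a path $\mathbf t(x)$. Let $N$ be large and $k=1/((n+1)N)$. In the square $D=\{0<x,t<1\}$ take the vertices $(lk,t_i(lk))$, where $t_0=0$ and $t_{n+1}=1$. The vertices with the same $i$ form a *row*. Cut each of the resulting trapezoids by a diagonal. For the control, divide $D$ into $N$ equal columns and cut each by a diagonal.

Compress $D$ onto the strip $0<x_2<1/N$, and fill $\Omega$ by repeated reflection. Two paths give in this way meshes $\mathcal T_s$ and $\mathcal T_a$. They are uniformly shape-regular, with $k\le h_\tau\le2k$. Their vertices lie within $\rho k$ of those of the same square grid of side $k$. The mesh $\mathcal T_U$ consists of halved squares of side $1/N$.

Let $E:L^2(D)\to L^2(\Omega)$ be compression followed by repeated *odd* reflection. This is an isometry. We have $S_h^sE=ES_N^s$, where $y=S_N^sf$ is the piecewise linear function in $H_0^1(D)$ such that
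$$\varepsilon(y_x,w_x)+\nu(y_t,w_t)+(y_x+ay-f,\,w+\delta w_x)=0,\qquad\nu:=\varepsilon N^2,\tag{5.4}$$
for all such functions $w$. Indeed, at vertices inside a strip, (2.2) is (5.4). At vertices on a reflection line, the hat function and $\delta$ are even while $Ey$ and $Ef$ are odd, so (2.2) holds trivially. In the same way $S_h^aE=ES_N^a$ and $QE=EQ_N$.

Let $S_0$ be the compact operator
$$S_0v(x)=\int_0^xe^{-a(x-s)}v(s)\,ds,$$
acting on scalar or $V_0$-valued functions. Let $T_s,T_a$ be frames along the two paths. Constants may now depend on $a$, $n$ and the paths, but not on $N$ or $\varepsilon$.

**Lemma 5.2.** *(i) If $\nu\le\bar\nu$, then $\|S_N^sf\|_\infty+\|S_N^af\|_\infty\le C(\bar\nu)\|f\|$.*

*(ii) If $N\to\infty$, $\nu\to0$ and $f_N\rightharpoonup f$ weakly in $L^2(D)$, then, strongly in $L^2(D)$,*
$$S_N^sf_N\to T_sS_0T_s^*f,\qquad S_N^af_N\to T_aS_0^*T_a^*f.$$

*Proof.* The statements for $S_N^a$ follow from those for $S_N^s$ by the reflection $x\mapsto1-x$. Let $T=T_s$, $\|f\|\le1$, $y=S_N^sf$ and $r=y_x+ay-f$. By Lemma 3.1,
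$$\|y\|\le C,\qquad\|y_x\|+\|r\|\le Ck^{-1/2}.$$
Each triangle has a vertical edge and an edge on a row. For a finite element function $w$, the derivative $w_t$ is the difference quotient along the vertical edge, so $\|w_t\|\le C\|w\|$. The derivative $w_x$ differs from the difference quotient along the row by at most $C|w_t|$.

*Step 1: reduction to an ordinary differential equation.* Put $\eta=T^*y$ and $y^\perp=y-T\eta$. Then $\|\eta'\|+\|y^\perp_x\|\le Ck^{-1/2}$. Since $y^\perp$ vanishes on every line $x=lk$, we have $\|y^\perp\|\le Ck^{1/2}$.

Given $\zeta\in H_0^1(0,1;V_0)$, let $w$ be the nodal interpolant of $T\zeta$. The description of $w_x$ above gives $\|w_x\|\le C\|\zeta'\|$. The difference $w-T\zeta$ also vanishes on the lines $x=lk$, so $\|w-T\zeta\|\le Ck\|\zeta'\|$. By (5.4),
$$(r,T\zeta)=-(r,w-T\zeta+\delta w_x)-\varepsilon(y_x,w_x)-\nu(y_t,w_t).$$
By (5.3),
$$(r,T\zeta)=(\eta'+a\eta-T^*f,\zeta)-(y^\perp,(T\zeta)').$$
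Since $\varepsilon\le Ck^2$, these two identities yield
$$|(\eta'+a\eta-T^*f,\zeta)|\le C(k^{1/2}\|\zeta'\|+\nu\|\zeta\|).$$
By the Hahn–Banach theorem there are $\xi_0,\xi_1\in L^2(0,1;V_0)$ with
$$(\eta-\xi_1)'=T^*f-a\eta+\xi_0,\qquad\|\xi_0\|\le C\nu,\quad\|\xi_1\|\le Ck^{1/2}.\tag{5.5}$$

*Step 2: the maximum norm.* By (5.5), $\eta-\xi_1$ is bounded in $H^1$. Hence $\|\xi_1\|_{H^1}\le Ck^{-1/2}$, and
$$\|\xi_1\|_\infty^2\le C\|\xi_1\|\,\|\xi_1\|_{H^1}\le C.$$
So $\eta$ is uniformly bounded, and so are the nodal values of $y$. This proves (i).

*Step 3: the limit.* In (ii) we may assume $\|f_N\|\le1$. By (5.5), every subsequence has a further subsequence along which $\eta\to\eta_*$ and $y\to T\eta_*$ in $L^2$, where $\eta_*\in H^1$ and $\eta_*'+a\eta_*=T^*f$. It remains to show that $\eta_*(0)=0$.

Fix $0<s<1$ and $\psi(x)=\max\{1-x/s,0\}$. Take for $w$ the interpolant of $\psi y$, and put $d=w-\psi y$. Comparing $\psi$ with a constant on each column gives $\|d\|+k\|d_x\|\le C_sk$. The first two terms of (5.4) tend to zero. Moreover
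$$|(r,\delta\psi'y+d+\delta d_x)|\le C_sk^{1/2},\qquad(r,\delta\psi y_x)\ge(ay-f_N,\delta\psi y_x)\ge-Ck^{1/2}.$$
Thus $\limsup\,(r,\psi y)\le0$. On the other hand, integration by parts gives
$$(r,\psi y)\ge\frac1{2s}\|y\|^2_{\{x<s\}}-\|y\|_{\{x<s\}}.$$
Therefore $\|\eta_*\|_{L^2(0,s)}\le2s$ for every $s$. As $\eta_*$ is continuous, $\eta_*(0)=0$. ∎

The control mesh enters the limit through the operator $P$ on $L^2(0,1)$ defined by
$$\langle Pv,w\rangle=\langle v,1\rangle\langle w,1\rangle+\langle v,2t-1\rangle\langle w,2t-1\rangle.\tag{5.6}$$

**Lemma 5.3.** *As $N\to\infty$ and $\nu\to0$, the operators $\mathcal L_N=S_N^sQ_NS_N^aG$ converge in norm to*
$$\mathcal L=T_sS_0T_s^*\,P\,T_aS_0^*T_a^*\,G.$$

*Proof.* At height $t$, the two control triangles of a column have widths $t/N$ and $(1-t)/N$. For $v,w$ independent of $x$, it follows that
$$(Q_Nv,w)=2\langle v,t\rangle\langle w,t\rangle+2\langle v,1-t\rangle\langle w,1-t\rangle=\langle Pv,w\rangle .$$
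Applying this column by column to products with continuous functions of $x$, and using density, we get $Q_N\to P$ in the weak operator topology. Two applications of Lemma 5.2(ii) show that $z_N\rightharpoonup z$ implies $\mathcal L_Nz_N\to\mathcal Lz$. Since $\mathcal L$ is compact, this is convergence in norm. ∎

We say that a real compact operator $A$ has *negative index* if $-\alpha$ is not an eigenvalue and the eigenvalues in $(-\infty,-\alpha)$ have odd total algebraic multiplicity. For a matrix this means $\det(\alpha I+A)<0$. The property is open in the operator norm, because non-real eigenvalues occur in conjugate pairs. It depends only on the nonzero eigenvalues, so it is preserved by cyclic permutations of a product.

We also need the eigenvalues $\sigma_1>\sigma_2>\cdots$ of the scalar operator $S_0^*S_0$. The eigenfunctions solve $-v''+a^2v=v/\sigma$ with $v'(0)=av(0)$ and $v(1)=0$. Hence the eigenvalues are simple, and
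$$\sigma_1=\frac1{a^2+\vartheta^2}>\frac1{a^2+\pi^2},\qquad\text{where }\ \vartheta\cot\vartheta=-a,\quad\frac\pi2<\vartheta<\pi.\tag{5.7}$$

**Lemma 5.4.** *Let $c\in\{1/8,1/4\}$ and $0<\alpha\le c/(a^2+\pi^2)$. One can choose $n$, $\omega$ and two paths with frames such that $\mathcal L$ has negative index. For $c=1/8$ one can take $\omega=\Omega$.*

*Proof.* By (5.7) there is $\kappa$ with $\alpha/\sigma_1<\kappa<\min\{c,\alpha/\sigma_2\}$. Then $-\kappa S_0^*S_0$ has negative index.

Choose an odd $n\ge5$ with $c\,n^2/(n+1)^2>\kappa$. Let $e_1$ be the normalized sum of the hat functions of $V_0$. Then
$$\beta_0:=\langle Pe_1,e_1\rangle\ge\langle e_1,1\rangle^2\ge n^2/(n+1)^2>\kappa/c.$$
Let $e_2\in V_0$ be a unit vector orthogonal to $e_1$, $1$ and $t$, so that $Pe_2=0$.

*Step 1: a scalar model.* We choose $G$ and a step function $\theta(x)$ such that, with
$$\beta=\beta_0\cos^2\theta,\qquad\gamma=G\cos2\theta,$$
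the operator $\beta S_0^*\gamma S_0$ has negative index.

If $c=1/8$, take $G=1$. The product $\beta\gamma$ equals $0$ at $\theta=\pi/4$ and $-\beta_0/8<-\kappa$ at $\theta=\pi/3$. So a suitable constant $\theta$ gives $\beta\gamma=-\kappa$.

If $c=1/4$, divide $(0,1)$ into $2q$ equal intervals. On the even ones put $G=1$ and $\theta=\pi/2$. On the odd ones put $G=0$ and choose $\theta$ with $\beta=4\kappa$. As $q\to\infty$, $\beta\to2\kappa$ and $\gamma\to-1/2$ weakly-\*. By compactness, the nonnegative operators $A=S_0\beta S_0^*$ converge in norm to $2\kappa S_0S_0^*$, and then $A^{1/2}\gamma A^{1/2}$ converges in norm to $-\kappa S_0S_0^*$. The operators $A^{1/2}\gamma A^{1/2}$ and $\beta S_0^*\gamma S_0$ have the same nonzero eigenvalues. We fix a sufficiently large $q$.

*Step 2: realization by rotations.* Let $O(x)$ be the rotation by $\theta(x)$ in the plane of $e_1,e_2$, and put $v_s=Oe_1$, $v_a=O^{-1}e_1$. Since $n$ is odd, $Z=2e_1e_1^*-I$ belongs to $SO(V_0)$. Let $(i(x),l(x))$ run periodically through $\{0,1\}^2$ on intervals of length $s$, and set
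$$R_s=OZ^{i},\qquad R_a=O^{-1}Z^{l}.$$
The mean of $I$ and $Z$ is $e_1e_1^*$. Hence, as $s\to0$,
$$R_a^*GR_s=GZ^lO^2Z^i\to\gamma\,e_1e_1^*\quad\text{weakly-*}.$$
Since $S_0$ is compact, $R_se_1=v_s$ and $R_ae_1=v_a$, it follows that
$$P\,R_aS_0^*R_a^*\,G\,R_sS_0R_s^*\to Pv_a\,S_0^*\gamma S_0\,v_s^*\quad\text{in norm}.\tag{5.8}$$
We have $v_s^*Pv_a=\beta$. So the limit is a cyclic permutation of $\beta S_0^*\gamma S_0$ and has negative index. Fix $s$ so small that the left side of (5.8) has negative index too.

*Step 3: realization by frames.* The function $R_s$ is a step function with values in $SO(V_0)$. Let the path rest at $\mathbf t^0$, except on short intervals at $x=0$ and at the jumps of $R_s$. There let it run through loops from Lemma 5.1 with transports $R_s(0+)$ and $R_s(x+)R_s(x-)^{-1}$, respectively. The frame with $T_s(0)=I$ equals $R_s$ outside these intervals. Construct $T_a$ from $R_a$ in the same way.

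As the intervals shrink, $T_sS_0T_s^*\to R_sS_0R_s^*$ and $T_aS_0^*T_a^*\to R_aS_0^*R_a^*$ in the Hilbert–Schmidt norm. So for sufficiently short intervals, $\mathcal L$ has negative index. ∎

The paths and the set $\omega$ are now fixed, independently of $N$ and $\varepsilon$. We can prove the main result.

**Theorem 5.5.** *Consider (5.1) on the unit square, with $\vec b=(1,0)$, $B=I$, $a>0$, and let $0<\rho\le1/4$. Suppose that either*

- *$0<\alpha\le\dfrac1{8(a^2+\pi^2)}$ and $\omega=\Omega$, or*
- *$0<\alpha\le\dfrac1{4(a^2+\pi^2)}$ and $\omega$ is the union of stripes from Lemma 5.4.*

*Use the meshes generated by the paths of Lemma 5.4, so that $h\simeq h_U\simeq1/N$. Call a solution of (2.3) spurious if*
$$\min\{\|u-u_h\|,\ \|y-y_h\|,\ \|p-p_h\|\}\ge c_0.$$
*There are positive constants $c_0,\nu_0,\nu_1,N_0$ such that the following hold for all $N\ge N_0$.*

*(a) Let $K=K_+$, $f=-1$ and $u_0=1$, so that $(y,p,u)=(0,0,1)$ for every $\varepsilon$. For some $\varepsilon\in(\nu_0N^{-2},\nu_1N^{-2})$ the scheme has infinitely many solutions, including spurious ones.*

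*(b) For the same data, $K=K_\square$ and every $0<\varepsilon\le\nu_0N^{-2}$, the scheme has at least two spurious solutions besides $(0,0,1)$.*

*(c) Let $K=K_+$. For every $0<\varepsilon\le\nu_0N^{-2}$ there are $f,u_0\in U^h$, bounded in $L^\infty$ uniformly in $N$ and $\varepsilon$, such that the scheme is solved both by the exact solution and by a spurious one.*

*Proof.* Let $H=Q_NS_N^aGS_N^s$, acting on the piecewise constant functions on $D$. It has the same nonzero eigenvalues as $\mathcal L_N$. By Lemmas 5.3 and 5.4 there are $N_0,\nu_0$ such that
$$\det(\alpha I+H)<0\qquad\text{for }N\ge N_0,\ 0<\nu\le\nu_0.\tag{5.9}$$
Lemma 3.1 and the Poincaré inequality in $t$ give $\|S_N^s\|\le C\nu^{-1/2}$ for all $\nu$. So there is $\nu_1>\nu_0$, independent of $N$, such that $\|H\|<\alpha$ at $\nu=\nu_1$. There the determinant is positive.

Let $\nu\le\nu_1$. In each case we shall find $v$ with
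$$\|Hv\|_\infty\ge\alpha,\qquad|Hv|\ge\alpha|v|\ \text{ pointwise},\tag{5.10}$$
and a discrete solution with errors $u_h-u=Ev$, $y_h-y=E\hat y$, $p_h-p=E\hat p$, where $\hat y=S_N^sv$ and $\hat p=S_N^aG\hat y$. By Lemmas 5.2(i) and 3.1,
$$\alpha\le\|\hat p\|_\infty\le C\|\hat y\|\le Ca^{-1}\|v\|,\qquad\|\hat p\|\ge\|Hv\|\ge\alpha\|v\|.$$
Hence that solution is spurious, with $c_0$ independent of $N$ and $\varepsilon$.

(a) By continuity the determinant vanishes at some $\nu\in(\nu_0,\nu_1)$. Take $v$ with $Hv=-\alpha v$ and $\|v\|_\infty=1$. For $|s|\le1$, the control $u_h=1+sEv$ is admissible and satisfies $\alpha(u_h-1)+Qp_h=0$. So it solves (2.3), and $s=\pm1$ give spurious solutions.

(b) Let $\operatorname{cut}$ denote pointwise projection onto $[-1,1]$, and put
$$\Phi(v)=v-\operatorname{cut}(-\alpha^{-1}Hv).$$
The second term is bounded, so $\Phi$ has Brouwer degree $1$ on a large ball. Near the origin $\Phi=I+\alpha^{-1}H$, so by (5.9) the origin is an isolated zero of degree $-1$. Hence $\Phi$ has a zero $v\ne0$, and $-v$ is another. The projection must be active somewhere, since $\alpha I+H$ is invertible. This gives (5.10).

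As $\operatorname{cut}$ is odd, it commutes with $E$. Thus $u_h=1\pm Ev$ is the pointwise projection of $1-\alpha^{-1}Qp_h$ onto $[0,2]$, which is equivalent to the inequality in (2.3).

(c) By (5.9) and Lemma 3.1, $Hv=-\mu v$ for some $\alpha<\mu\le a^{-2}$ and some $v$ with $\|v\|_\infty=1$. Write $W=Ev=W^+-W^-$, where $W^\pm=\max\{\pm W,0\}$, and set
$$f=-W^-,\qquad u_0=W^--(\mu/\alpha-1)W^+.\tag{5.11}$$
The control $W^-=\max\{u_0,0\}$ minimizes $j$ on $K_+$ and produces $y=0$. So the exact solution is $(0,0,W^-)$, and it also solves (2.3). For $u_h=W^+$ we have $f+u_h=W$ and $Qp_h=-\mu W$. Therefore
$$\alpha(u_h-u_0)+Qp_h=(\mu-\alpha)W^-.\tag{5.12}$$
This function is nonnegative and vanishes where $u_h>0$. Hence $W^+$ is a second solution. ∎

**Remark 5.6.** Let $c'<c_g$. For large $a$ we have $c'/a^2<c_g/(a^2+\pi^2)$. Theorem 5.5(a) then shows that Theorems 3.2 and 4.1 both become false if $c_g$ is replaced by $c'$. By Remark 3.3, the spurious solutions disappear for large $N$ if either one of the two meshes is used for both equations.

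## 6. An explicit example

The paths of Section 5 are needed to reach the optimal constants. Instability itself appears on much simpler meshes. Let $k=1/N$. Let $\mathcal T(s)$ be obtained by cutting the unit square along the lines $x_1=ik$ and $x_2=(i+s)k$, $i\in\mathbb Z$, and halving each rectangle by its rising diagonal.

**Example 6.1.** *Take (5.1) with $\omega=\Omega$ and $K=K_+$, and let*
$$\mathcal T_U=\mathcal T(0),\qquad\mathcal T_s=\mathcal T(1/5),\qquad\mathcal T_a=\mathcal T(-1/5).$$
*Let $0<\alpha\le0.029\,\sigma_1$, for instance $a=1$ and $\alpha=0.005$. Let $N\to\infty$ and $\varepsilon N^2\to0$. Then there are data $f,u_0\in U^h$, bounded in $L^2$, and solutions of (2.3) such that*
$$\|y\|+\|p\|+\operatorname{dist}(u,K^h)=O(h^{1/2}),\qquad\text{but}\qquad\|u-u_h\|\to1.$$

*Proof.* First consider the three uniform meshes on $(0,1)\times\mathbb R$. Put $t=Nx_2$, and work with functions satisfying $v(x,t+1)=-v(x,t)$, with norms taken over $0<t<1$. Let $z(t)$ be the function of this kind that equals $\sqrt3(1-2t)$ on $[0,1]$. On vertical mesh lines, the two finite element spaces consist of multiples of the unit vectors
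$$z_s=z(\cdot-1/5),\qquad z_a=z(\cdot+1/5).$$
The proofs of Lemmas 3.1, 5.2 and 5.3 use the boundary condition in $t$ only to identify these traces. They therefore apply with the constant one-dimensional frames $z_s,z_a$. The nonzero eigenvalues of the limit operator are $\langle z_s,z_a\rangle\langle Pz_s,z_a\rangle\sigma_i$.

For $0\le s\le1$, direct integration gives
$$\langle z,z(\cdot\pm s)\rangle=1-6s^2+4s^3,\qquad\langle1,z(\cdot\pm s)\rangle=\mp2\sqrt3\,s(1-s).$$
With (5.6) we obtain
$$\langle z_s,z_a\rangle=\frac{37}{125},\qquad\langle Pz_s,z_a\rangle=-12\Big(\frac4{25}\Big)^2+\frac13\Big(\frac{99}{125}\Big)^2=-\frac{1533}{15625}.$$
The product is less than $-0.029$. A simple real eigenvalue stays real under small real perturbations. So for large $N$ there are $\mu\in(\alpha,a^{-2}]$ and a piecewise constant $v$ with $Q_NS_N^aS_N^sv=-\mu v$ and $\|v\|=1$.

We transfer this mode to the square. Fix $\chi=\chi(x_2)\in C_c^\infty(0,1)$ with $\|\chi\|=1$. For a piecewise linear $w$, let $d(w)=I_h(\chi w)-\chi w$, where $I_h$ is nodal interpolation. Then $\|d(w)\|+k\|\nabla d(w)\|\le Ck\|w\|$.

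Let $\hat y=S_N^sv$. For large $N$ and $w\in Y_s^h$ we have $\mathcal R(\hat y,v;I_h(\chi w))=0$. Since $\partial\chi=0$, it follows that
$$\mathcal R(I_h(\chi\hat y),\chi v;w)=\mathcal R(d(\hat y),0;w)-\mathcal R(\hat y,v;d(w))+\varepsilon(\nabla\chi,\hat y\nabla w-w\nabla\hat y).$$
Using $(\partial d(\hat y),w)=-(d(\hat y),\partial w)$ and Lemma 3.1, each term on the right is bounded by $Ck^{1/2}\|w\|_{SD}$. Coercivity gives $\|S_h^s(\chi v)-\chi\hat y\|\le Ck^{1/2}$. The same argument applies to $S_h^a$ with load $\chi\hat y$, and $Q$ commutes with $\chi$ up to $O(k)$. Hence $W=Q(\chi v)$ satisfies
$$\|W\|\to1,\qquad r:=QS_h^aS_h^sW+\mu W,\quad\|r\|\le Ck^{1/2}.$$

Take the data (5.11) and add $r/\alpha$ to $u_0$. Then (5.12) holds again, so $u_h=W^+$ solves (2.3). Without the added term the exact solution is $(0,0,W^-)$. The exact control is a $1$-Lipschitz function of $u_0$, so $\|u-W^-\|\le\|r\|/\alpha$. The bounds for $y$ and $p$ follow, and $\|u-u_h\|=\|W\|+o(1)$. ∎

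## 7. Discussions

The common mesh for the state and the co-state in [15] is essential for stability uniform in $\varepsilon$. Without it, the secant condition (1.3) is sufficient, and its constants cannot be lowered. Neither refining the meshes nor requiring them to agree up to a small fixed fraction of $h$ removes the obstruction.

Several questions remain. For a given $a$, our bounds locate the critical control cost on the unit square only between $c_g/(a^2+\pi^2)$ and $c_g/a^2$. For $a=10$, the value used in two examples of [15], these differ by less than ten percent. The counterexamples need $\varepsilon=O(h^2)$, and we have not determined what happens for $h^2\ll\varepsilon\le h$ when (1.3) fails. Finally, our meshes are not refinements of a common coarse mesh. It would be useful to know the optimal constants for meshes produced from one initial triangulation by bisection.

## References

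[1] A. Allendes, E. Otárola and R. Rankin, A posteriori error estimators for stabilized finite element approximations of an optimal control problem, arXiv:1605.03927.

[2] W. Ambrose and I. M. Singer, A theorem on holonomy, Trans. Amer. Math. Soc., 75 (1953), 428–443.

[3] M. Arcak, Diagonal stability for a class of interconnected passive systems, arXiv:math/0504275.

[4] J.-B. Baillon and G. Haddad, Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones, Israel J. Math., 26 (1977), 137–150.

[5] R. Becker and B. Vexler, Optimal control of the convection-diffusion equation using stabilized finite element methods, Numer. Math., 106 (2007), 349–367.

[6] S. S. Collis and M. Heinkenschloss, Analysis of the streamline upwind/Petrov Galerkin method applied to the solution of optimal control problems, report, Rice University, 2002; arXiv:2411.09828.

[7] R. S. Falk, Approximation of a class of optimal control problems with order of convergence estimates, J. Math. Anal. Appl., 44 (1973), 28–47.

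[8] M. Heinkenschloss and D. Leykekhman, Local error estimates for SUPG solutions of advection-dominated elliptic linear-quadratic optimal control problems, SIAM J. Numer. Anal., 47 (2010), 4607–4638.

[9] R. Li, W. Liu, H. Ma and T. Tang, Adaptive finite element approximation for distributed elliptic optimal control problems, SIAM J. Control Optim., 41 (2002), 1321–1349.

[10] H.-G. Roos and C. Reibiger, Numerical analysis of a system of singularly perturbed convection-diffusion equations related to optimal control, Numer. Math. Theor. Meth. Appl., 4 (2011), 562–575.

[11] H.-G. Roos, M. Stynes and L. Tobiska, Robust Numerical Methods for Singularly Perturbed Differential Equations, 2nd ed., Springer, 2008.

[12] B. Simon, Holonomy, the quantum adiabatic theorem, and Berry's phase, Phys. Rev. Lett., 51 (1983), 2167–2170.

[13] E. D. Sontag, Passivity gains and the "secant condition" for stability, Systems Control Lett., 55 (2006), 177–183.

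[14] J. J. Tyson and H. G. Othmer, The dynamics of feedback control circuits in biochemical pathways, Progress in Theoretical Biology, 5 (1978), 1–62.

[15] N. Yan and Z. Zhou, A priori and a posteriori error estimates of streamline diffusion finite element method for optimal control problem governed by convection dominated diffusion equation, Numer. Math. Theor. Meth. Appl., 1 (2008), 297–320.

[16] P. Zanardi and M. Rasetti, Holonomic quantum computation, Phys. Lett. A, 264 (1999), 94–99.
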